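\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\usepackage{bm}

\begin{document}

\title{Energy Cost of Measurement and Erasure beyond Quantum Theory:\\ A Characterization of von Neumann Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\pacs{05.70.Ln, 03.65.Ta, 03.67.-a, 02.30.Tb}

\begin{abstract}
We ask which memories can obey the second law of information thermodynamics. The memory has an arbitrary complete convex state space, of finite or infinite dimension. We assume that it forms locally tomographic composites with finite quantum registers and that every mathematically admissible readout is allowed. We prove that a path-independent work cost of recording and erasing a bit can lie between the Sagawa--Ueda bound $k_{\rm B}TI$ and Landauer's value $k_{\rm B}TH$ on all of these composites if and only if the memory is described by a von Neumann algebra. If the upper limit is relaxed by a factor $1+\epsilon$, the memory still obeys Tsirelson's bound up to $O(\epsilon^{1/3}\ln(1/\epsilon))$, uniformly in its dimension.
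\end{abstract}

\maketitle

A demon that records an outcome and later forgets it must pay in work~\cite{Szilard,Landauer,Bennett}. Sagawa and Ueda~\cite{SU} showed that the payment can be moved between measurement and erasure by making the memory asymmetric, whereas the sum obeys $W_{\rm meas}+W_{\rm eras}\geq k_{\rm B}TI$, with $I$ the mutual information acquired. Their derivation, like its later extensions~\cite{Extensions}, begins by giving the memory a Hilbert space. The inequality itself refers only to work and to probabilities. Could a memory that is neither classical nor quantum obey it?

We show that it could not, provided that the memory can be combined with ordinary quantum registers in the manner specified below, and that recording and erasing a bit need never cost more than Landauer's value. Under these conditions the inequality forces the observables of the memory to form a von Neumann algebra, and every von Neumann algebra occurs. We also bound the departure from quantum correlations when Landauer's value is reached only approximately.

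The relation between thermodynamics and the shape of a state space has been studied in generalized probabilistic theories~\cite{HW,Krumm,Kimura}, where measurement, feedback, and erasure have recently been formulated~\cite{Ono}. Harremo\"es characterized state spaces of rank two by a monotone divergence and conjectured that thermodynamic conditions lead to the Hilbert-space formalism~\cite{Harremoes}. Other reconstructions start from spectrality and symmetry~\cite{BH}, from a Jordan structure together with a qubit~\cite{BW}, or from further operational and entropic principles~\cite{Recent}. These results concern finite dimensions. The classical characterizations in infinite dimensions postulate a homogeneous self-dual cone or a sufficient supply of ideal filters~\cite{Infinite,Wittstock}. We use the framework of Ref.~\cite{Wittstock} and replace its filters by two inequalities for work. No assumption is made about the dimension, the symmetry, or the pure states of the memory.

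We describe the memory M by a complex vector space $V$ with a conjugation $*$ and a Hermitian linear functional $u$. An unnormalized joint state of M and an $n$-level quantum register is an $n\times n$ matrix $x$ with entries $x_{ij}=x_{ji}^*\in V$. This is local tomography. The joint states form a convex cone $C_n$, and $u(x)\equiv\sum_iu(x_{ii})\geq0$ is the probability weight of $x\in C_n$. We write $x\leq y$ for $y-x\in C_n$, and we make three assumptions.

(M1) Quantum operations can be applied to the register: $X^\dagger xX\in C_m$ for every $x\in C_n$ and every complex $n\times m$ matrix $X$.

(M2) The state space is complete. More precisely, $C_1$ spans $V$, so that by (M1) every Hermitian matrix $v$ over $V$ is a difference of joint states; the formula
\begin{equation}
\|v\|\equiv\inf\{u(r)+u(s):v=r-s,\ r,s\in C_n\}
\label{norm}
\end{equation}
defines a complete norm; and $C_n$ is closed in this norm.

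(M3) Every effect is a possible readout. An effect is a linear functional $e$ with $0\leq e\leq u$ on $C_n$, and $\bar e\equiv u-e$ denotes the opposite outcome.

These assumptions leave the shape of the state space free. For example, any finite-dimensional compact convex set satisfies them if $C_n$ is taken to consist of the separable states. We call M \emph{quantum} if there is a von Neumann algebra $\mathcal N$ such that $V$ is its predual, $u(v)=v(\hat1)$, and $C_n$ is the cone of normal positive functionals $(\hat a_{ij})\mapsto\sum_{ij}x_{ij}(\hat a_{ij})$ on $M_n(\mathcal N)$ for every $n$. Classical memories are the case of commutative $\mathcal N$.

We next define the energy cost, regarding M and the register together as one memory. A bit $k=0,1$ with probabilities $p_k$ is recorded by bringing the memory from a standard state to a normalized state $\rho_k$. Erasure restores the standard state without access to $k$. If the minimal work of each isothermal step is the change of a nonequilibrium free energy $F$, the standard state drops out of $W\equiv W_{\rm meas}+W_{\rm eras}$:
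\begin{equation}
W(p_0\rho_0,p_1\rho_1)=\sum_kp_kF(\rho_k)-F\Big(\sum_kp_k\rho_k\Big).
\label{free}
\end{equation}
In infinite dimensions $F$ can diverge where $W$ does not, so we retain only the following consequences of Eq.~(\ref{free}). A real function $W$ on $C_n\times C_n$ is a \emph{path-independent cost} if it is symmetric, $W(tx,ty)=tW(x,y)$ and $W(x,tx)=0$ for $t\geq0$, and
\begin{equation}
W(x,y)+W(x+y,z)=W(y,z)+W(x,y+z).
\label{path}
\end{equation}
Thus a record that does not depend on the bit is free, and the cost of merging three alternatives does not depend on the order of merging.

The information contents are expressed through
\begin{equation}
\begin{aligned}
h(a,b)&\equiv(a+b)\ln(a+b)-a\ln a-b\ln b\\
&=\int_0^b\ln(1+a/t)\,dt.
\end{aligned}
\label{h}
\end{equation}
This function is symmetric, homogeneous, and nondecreasing in each argument, and $h(a,b)\leq b+b\ln(1+a/b)$. The Shannon information of the bit is $H(x,y)\equiv h(u(x),u(y))$, which also satisfies Eq.~(\ref{path}). The uncertainty left after a readout $e$ is
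\begin{equation}
H_e(x,y)\equiv h(e(x),e(y))+h(\bar e(x),\bar e(y)),
\end{equation}
and the mutual information is $I_e\equiv H-H_e\geq0$. The law whose range of validity we seek is
\begin{equation}
k_{\rm B}TI_e\leq W\leq(1+\epsilon)k_{\rm B}TH
\label{law}
\end{equation}
for all pairs in $C_n$ and all effects $e$. The left inequality is that of Ref.~\cite{SU} for a classical bit; in quantum theory it is the Holevo bound~\cite{Holevo}. For $\epsilon=0$, the right inequality says that no record of a bit costs more than a perfect copy does at Landauer's limit.

Our first result is the following characterization. \emph{Let {\rm M} satisfy {\rm (M1)--(M3)}. A path-independent cost obeying {\rm (\ref{law})} with $\epsilon=0$ exists on every $C_n$ if and only if {\rm M} is quantum.} We postpone the proof until both results have been discussed.

The theorem covers a particle in a double well, and it also covers the type III algebras of quantum field theory, which have no pure normal states and no von Neumann entropy. We require no continuity of $W$ and no relation between the costs for different $n$. In Eq.~(\ref{free}), $F$ need not be given as an energy minus an entropy, so the memory may be asymmetric in any manner. In finite dimensions that form is a consequence. If $\dim V<\infty$, then $\mathcal N$ is a direct sum of matrix algebras, and any $F$ whose cost~(\ref{free}) obeys (\ref{law}) with $\epsilon=0$ on $C_n$, $n\geq3$, is
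\begin{equation}
F(\hat\rho)={\rm tr}(\hat\rho\hat H)-k_{\rm B}TS(\hat\rho),\qquad\hat H=\bigoplus_k\hat H_k,
\label{hamiltonian}
\end{equation}
where $S$ is the von Neumann entropy. The Hilbert space and the Hamiltonian, which are inputs in Ref.~\cite{SU}, are here derived.

Since work is never known exactly, we also consider $\epsilon>0$. Let M be correlated with a second system, which need not be quantum. A measurement $j=1,2$ on that system gives an outcome $\pm1$ and leaves M in the unnormalized state $\rho_{\pm|j}\in C_1$. The absence of signaling means that $\rho_{+|j}+\rho_{-|j}$ is a normalized state $\rho$ independent of $j$. With $w_j\equiv\rho_{+|j}-\rho_{-|j}$ and readouts $A_i\equiv e_i-\bar e_i$ of M, the Clauser--Horne--Shimony--Holt correlation is
\begin{equation}
\mathcal B\equiv A_1(w_1+w_2)+A_2(w_1-w_2).
\end{equation}
Our second result is that, \emph{if {\rm M} satisfies {\rm (M1)--(M3)} and a path-independent cost on $C_3$ obeys {\rm (\ref{law})} with $0<\epsilon\leq1/2$, then}
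\begin{equation}
\mathcal B\leq2\sqrt2+c_0\,\epsilon^{1/3}\ln(1/\epsilon),
\label{chsh}
\end{equation}
\emph{where $c_0$ is a universal constant.} A given violation of Tsirelson's bound~\cite{Tsirelson} therefore entails a definite excess over Landauer's value, however large the memory is. The exact bound has been obtained before from entropic principles applied to many copies of a system~\cite{IC}. Inequality~(\ref{chsh}) uses one copy of M and one qutrit. We do not claim that its exponent is optimal.

A simple model shows how (\ref{law}) can fail. Let the states of M form a square with corners $\rho_{jk}$ ($j,k=0,1$), where $\rho_{00}+\rho_{11}=\rho_{01}+\rho_{10}$. Either $j$ or $k$ can be read without error. We merge the four corners, each with probability $1/4$, in two ways. If we first forget $k$ and then $j$, the left inequality in (\ref{law}) gives a total cost of at least $2k_{\rm B}T\ln2$. If we first merge each diagonal, the remaining step is free, because the two diagonals have the same midpoint. By path independence, a fair bit stored on one of the diagonals costs at least twice Landauer's value.

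A memory need not display such a defect on its own. A disk obeys (\ref{law}) with $\epsilon=0$ on $C_1$, because it is the equatorial section of a qubit and its effects extend to the qubit. Yet a disk is not the state space of a von Neumann algebra. The idea of the proof is to examine joint states in which the register is almost entirely in one level. There any nonquantum memory behaves, on a small scale, like the square.

We now turn to the proofs and set $k_{\rm B}T=1$. Suppose first that M is quantum. With Araki's relative entropy $S(\cdot\|\cdot)$ of normal positive functionals, define
\begin{equation}
W(x,y)\equiv H(x,y)+S(x\|x+y)+S(y\|x+y).
\label{araki}
\end{equation}
We use the following standard facts~\cite{OP}. The relative entropy is homogeneous, and $S(x\|tx)=-u(x)\ln t$; hence $W(x,tx)=0$. It satisfies $S(x\|\omega)\leq0$ for $x\leq\omega$; hence $W\leq H$. It does not increase under a measurement; hence $W\geq I_e$. Finally, Donald's identity states that
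\begin{multline*}
S(x\|\omega)+S(y\|\omega)\\
=S(x+y\|\omega)+S(x\|x+y)+S(y\|x+y).
\end{multline*}
With $\omega=x+y+z$, it shows that the left side of Eq.~(\ref{path}) is symmetric in $x,y,z$. This proves the ``if'' part. The converse takes four steps, and the first two hold for every $\epsilon\geq0$.

The first step turns the argument for the square into an inequality. Let $p,q,r,s\in C_n$ satisfy $p+r=q+s$. We claim that, for all effects $f$ and $g$,
\begin{multline}
u(s)\leq3\big[H_f(p,r+s)+H_g(r,s)\\
+\epsilon H(p,r)+\epsilon H(q,s)\big].
\label{square}
\end{multline}
Put $z\equiv p+r$ and apply Eq.~(\ref{path}) to $(z,s/2,q/2)$. Since $W\geq0$ and $W(z,z/2)=0$, we find
\begin{equation}
W(z,s/2)\leq\tfrac12W(q,s)\leq\tfrac12(1+\epsilon)H(q,s).
\label{upper}
\end{equation}
Next apply Eq.~(\ref{path}) to $(p,r,s/2)$, both for $W$ and for $H$. By (\ref{law}) and the monotonicity of $h$,
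\begin{equation}
\begin{aligned}
W(z,s/2)&=W(p,r+s/2)+W(r,s/2)-W(p,r)\\
&\geq H(z,s/2)-H_f(p,r+s)\\
&\quad-H_g(r,s)-\epsilon H(p,r).
\end{aligned}
\label{lower}
\end{equation}
Equation~(\ref{h}) gives
\begin{equation*}
H(z,s/2)-\tfrac12H(q,s)=\frac12\int_0^{u(s)}\ln\frac{2u(z)+t}{u(q)+t}\,dt,
\end{equation*}
which is at least $\frac12u(s)\ln2$ because $u(q)+t\leq u(z)$. Comparing (\ref{upper}) with (\ref{lower}) and using $2/\ln2<3$, we obtain (\ref{square}). The remaining three steps use thermodynamics only through this inequality.

The second step concerns the set
\begin{equation}
Q(\bm w)\equiv\left\{\sigma:\begin{pmatrix}\rho&\bm w\\ \bm w^\dagger&\sigma\end{pmatrix}\in C_{1+n}\right\},
\end{equation}
where $\rho\in C_1$ is fixed and $\bm w\in V^n$ is a row for which $Q(\bm w)$ is nonempty. For ordinary block matrices this set has the least element $\bm w^\dagger\rho^{-1}\bm w$, by the theory of Schur complements~\cite{AT}. We shall construct an approximately least element without using any product.

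The failure of a Hermitian matrix $v$ to be positive is measured by
\begin{equation}
\nu(v)\equiv\inf\{u(s):s\geq0,\ v+s\geq0\}=\frac{\|v\|-u(v)}{2}.
\label{nu}
\end{equation}
The function $\nu$ is sublinear. By the Hahn--Banach theorem, for each $v$ there is a linear functional $g$ with $-g\leq\nu$ and $-g(v)=\nu(v)$. It is an effect, since $\nu(r)=0$ and $\nu(-r)\leq u(r)$ for $r\geq0$. If $v=r-s$ with $r,s\geq0$, then $g(r)+\bar g(s)=u(s)-\nu(v)$. Therefore
\begin{equation}
H_g(r,s)\to0\quad\text{as}\quad u(s)\to\nu(v).
\label{helstrom}
\end{equation}

Label the levels of the register by $0,1,\dots,n$. For a Hermitian matrix $x$, let $Lx$ be its lower $n\times n$ block, and let $\partial x\equiv x-0\oplus Lx$ be its border. Let $b$ be the border with first row $(\rho,\bm w)$, put $d(x)\equiv\|\partial x-b\|$, and define
\begin{equation}
m(\Lambda)\equiv\inf_{x\in C_{1+n}}\big[u(Lx)+\Lambda d(x)\big].
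\label{m}
\end{equation}
This function is nondecreasing, and $0\leq m(\Lambda)\leq u(\sigma)$ for every $\sigma\in Q(\bm w)$. Given $\Lambda\geq1$ and $\delta>m(2\Lambda)-m(\Lambda)$, we can choose $x\in C_{1+n}$ with
\begin{equation}
u(Lx)+2\Lambda d(x)<m(\Lambda)+\delta.
\label{choice}
\end{equation}
Since $u(Lx)+\Lambda d(x)\geq m(\Lambda)$, it satisfies
\begin{equation}
d(x)<\delta/\Lambda,\qquad|u(Lx)-m(\Lambda)|<\delta.
\label{near}
\end{equation}
Let $x'\in C_{1+n}$ be any element with $d(x')\leq\delta/\Lambda$, and put $U\equiv u(x)+u(x')+2\delta$. We claim that, for every $0<\theta\leq1$,
\begin{multline}
\nu(Lx'-Lx)\leq3\big[h(5\delta,U)+h(U/\theta,\theta\Lambda U)\\
+2\epsilon\,h(U/\theta,U)\big].
\label{key}
\end{multline}

To prove (\ref{key}) we construct a readout that almost never responds to a rescaled version of $x$. As a function of the border $b$, the infimum in (\ref{m}) is sublinear and is at most $\Lambda\|b\|$. The Hahn--Banach theorem gives a linear functional $\ell$ on borders that lies below this function and satisfies $\ell(b)=m(\Lambda)$ at the given $b$. In particular $|\ell|\leq\Lambda\|\cdot\|$, and
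\begin{equation}
P(y)\equiv u(Ly)-\ell(\partial y)
\end{equation}
is nonnegative on $C_{1+n}$. By (\ref{choice}),
\begin{equation*}
P(x)\leq u(Lx)-m(\Lambda)+\Lambda d(x)<\delta.
\end{equation*}
Let $D\equiv1\oplus\sqrt\theta\,1_n$ and $D'\equiv\sqrt\theta\oplus1_n$. For $c>0$ and $Y\equiv c^{-1/2}\oplus(-c^{1/2}1_n)$, every $y\geq0$ satisfies
\begin{equation*}
y\leq y+YyY=(1+c^{-1})y_{00}\oplus(1+c)Ly.
\end{equation*}
We apply this to $D'yD'$ with $c=\theta\Lambda$ and use $P(y_{00}\oplus0)\leq\Lambda u(y_{00})$. The result is $P(D'yD')\leq(1+\theta\Lambda)u(y)$. Thus
\begin{equation}
f(y)\equiv\frac{P(D'yD')}{1+\theta\Lambda}
\end{equation}
is an effect. The case $\theta=1$ also gives $P\leq2\Lambda u$ on $C_{1+n}$.

We now make the borders of $x$ and $x'$ equal. Since $\|\partial x-\partial x'\|<2\delta/\Lambda$, we can write $\partial x-\partial x'=y'-y$ with $y,y'\geq0$ and $u(y)+u(y')<2\delta/\Lambda$. Then $P(x+y)\leq5\delta$. We also write $Lx'-Lx=r_0-s_0$ with $r_0,s_0\geq0$ and with $u(s_0)$ close to $\nu(Lx'-Lx)$, so that $u(r_0)+u(s_0)\leq U$. The four states
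\begin{equation}
\begin{aligned}
p&\equiv D(x+y)D,&r&\equiv0\oplus\theta r_0,\\
q&\equiv D(x'+y')D,&s&\equiv0\oplus\theta s_0
\end{aligned}
\end{equation}
satisfy $p+r=q+s$ and $u(p),u(q)\leq U$. Because $D'D=\sqrt\theta\,1_{1+n}$, we have $f(p)\leq5\theta\delta$. We also have $f(r+s)\leq\theta U$ and $\bar f(r+s)\leq\theta^2\Lambda U$. Hence
\begin{equation*}
H_f(p,r+s)\leq\theta\,h(5\delta,U)+\theta\,h(U/\theta,\theta\Lambda U),
\end{equation*}
while $H(p,r)$ and $H(q,s)$ are at most $\theta\,h(U/\theta,U)$. For the second effect in (\ref{square}) we take $g\circ L$, where $g$ is the effect in (\ref{helstrom}) for $v=Lx'-Lx$. Dividing (\ref{square}) by $\theta$ and letting $u(s_0)\to\nu(v)$ proves (\ref{key}).

In the third step we set $\epsilon=0$ and show that $Q(\bm w)$ has a least element. The limit $\theta\to0$ in (\ref{key}) gives
\begin{equation}
\nu(Lx'-Lx)\leq3h(5\delta,U).
\label{key0}
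\end{equation}
Choose $\delta_\Lambda\equiv m(\infty)-m(\Lambda)+1/\Lambda$, which decreases to zero, and let $x_\Lambda$ satisfy (\ref{choice}) with $\delta=\delta_\Lambda$. By (\ref{near}), $\partial x_\Lambda\to b$ and $u(Lx_\Lambda)\to m(\infty)$, and the weights $u(x_\Lambda)$ are bounded. For $\Lambda'\geq\Lambda$ we may use (\ref{key0}) with $x=x_\Lambda$ and $x'=x_{\Lambda'}$. Together with Eq.~(\ref{nu}), this shows that $Lx_\Lambda$ is Cauchy as $\Lambda\to\infty$. By (M2) it has a limit $\Sigma(\bm w)\in Q(\bm w)$. For any $\sigma\in Q(\bm w)$ we may also use $x'=b+0\oplus\sigma$ in (\ref{key0}). This gives $\nu(\sigma-\Sigma(\bm w))=0$, and since $C_n$ is closed,
\begin{equation}
\Sigma(\bm w)\leq\sigma\quad\text{for all }\sigma\in Q(\bm w).
\label{least}
\end{equation}

The least elements for different rows are consistent with one another. If $\sigma\in Q(\bm w)$, $\sigma'\in Q(\bm w')$, and $0<t<1$, then
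\begin{equation}
\frac{\sigma}{1-t}\oplus\frac{\sigma'}{t}\in Q(\bm w,\bm w').
\label{join}
\end{equation}
Indeed, by (M1) we can rescale the two joint states so that their corners become $(1-t)\rho$ and $t\rho$ while $\bm w$ and $\bm w'$ are unchanged, pad them with zeros, and add them. The first diagonal block of $\Sigma(\bm w,\bm w')$ belongs to $Q(\bm w)$, and by (\ref{least}) and (\ref{join}) it is at most $\Sigma(\bm w)/(1-t)$ for every $t$. It therefore equals $\Sigma(\bm w)$. Permuting a row permutes its least element. Consequently, for any family $(w_\alpha)$ in $V$ with each $Q(w_\alpha)$ nonempty, there is a single array $(\Sigma_{\alpha\beta})$ whose finite principal submatrices are the least elements for the corresponding finite rows.

The fourth step constructs the algebra. A \emph{realization} is a Hilbert space $\mathbf H$ with a sesquilinear map $\kappa:\mathbf H\times\mathbf H\to V$ such that $u(\kappa(\xi,\eta))=\langle\xi|\eta\rangle$ and every Gram matrix $(\kappa(\xi_i,\xi_j))_{i,j\leq n}$ lies in $C_n$. Since $\|\kappa(\xi,\xi)\|=\|\xi\|^2$, polarization shows that $\kappa$ is bounded, with a universal bound. Each bounded linear functional $a$ on $V$ thus defines an operator $\hat a$ by
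\begin{equation}
\langle\xi|\hat a|\eta\rangle=a(\kappa(\xi,\eta)).
\end{equation}
These operators form a linear space that contains $\hat u=\hat1$ and is closed under adjoints.

Any array over $V$ whose finite principal submatrices are joint states consists of the values of $\kappa$ on a family of vectors in some realization. To see this, extend the array sesquilinearly to formal linear combinations, which preserves positivity by (M1). Then divide out the null vectors and complete, using the polarization bound and (M2). For the same reason, direct sums and completed increasing unions of realizations are realizations.

A \emph{dilation} of $\mathbf H$ is a realization on a larger Hilbert space that extends $\kappa$. We call $\mathbf H$ \emph{maximal} if it is invariant under all the operators $\hat a$ of every dilation. Direct sums of maximal realizations are maximal. Every realization has a maximal dilation, by the following argument from Ref.~\cite{Dilation}. Fix $a$ and $\xi$. Choose a sequence of successive dilations such that the $j$th brings $\|\hat a\xi\|$ within $1/j$ of its supremum over all dilations of the preceding one. No dilation of the completed union can increase $\|\hat a\xi\|$, so $\hat a\xi$ lies in that union in all further dilations. By transfinite recursion we do this for all $a$ and all $\xi$ in the original space. We repeat the whole procedure countably many times and take the completed union, which is maximal.

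We now show that, in a maximal realization, the number
\begin{equation}
\langle\xi|\hat a_1\hat a_2|\xi\rangle
\label{moment}
\end{equation}
depends only on $a_1$, $a_2$, and $\rho=\kappa(\xi,\xi)$. Let $(\mathbf H,\kappa,\xi)$ and $(\mathbf H',\kappa',\xi')$ be maximal and give the same $\rho$. Put $w_\alpha\equiv\kappa(\xi,\alpha)$ for $\alpha\in\mathbf H$ and $w_\alpha\equiv\kappa'(\xi',\alpha)$ for $\alpha\in\mathbf H'$. Let $\Sigma$ be the array of least elements for this family. On the disjoint union of $\{0\}$, $\mathbf H$, and $\mathbf H'$, consider the array
\begin{equation}
\begin{pmatrix}\rho&\bm w\\ \bm w^\dagger&\Sigma\end{pmatrix}
+0\oplus(\kappa-\Sigma|_{\mathbf H})\oplus(\kappa'-\Sigma|_{\mathbf H'}).
\label{glue}
\end{equation}
Each Gram matrix of $\kappa$ or $\kappa'$ belongs to the corresponding set $Q$. By (\ref{least}), all finite principal submatrices of both terms in (\ref{glue}) are therefore joint states. The resulting realization reproduces $\kappa$ and $\kappa'$, so it is a dilation of both $\mathbf H$ and $\mathbf H'$. In it, $\xi$ and $\xi'$ have zero distance from the vector labeled $0$, and hence coincide. By maximality both subspaces are invariant. The two values of (\ref{moment}) are thus equal to its value in the common dilation.

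It remains to pass from this uniqueness to a product, as is done for noncommutative Choquet simplices in Ref.~\cite{KS}. By taking a direct sum, choose a maximal realization $\mathbf H$ in which every element of every $C_n$ is a Gram matrix. Let $\mathcal N$ be the set of its operators $\hat a$. For fixed $a_1$ and $a_2$, expression~(\ref{moment}) defines a positively homogeneous function of $\rho\in C_1$ that is bounded by a multiple of $u(\rho)$. It is additive, as we see by evaluating it on $\xi\oplus\eta$ in the maximal realization $\mathbf H\oplus\mathbf H$. It therefore extends to a bounded linear functional $a$ on $V$, and $\hat a=\hat a_1\hat a_2$. Hence $\mathcal N$ is a unital $*$-algebra.

Let $\hat T$ belong to the weak closure of $\mathcal N$. Then $\langle\xi|\hat T|\xi\rangle$ is a pointwise limit of linear functions of $\kappa(\xi,\xi)$, and it is bounded by $\|\hat T\|u(\kappa(\xi,\xi))$. Thus $\hat T\in\mathcal N$, and $\mathcal N$ is a von Neumann algebra. The map $a\mapsto\hat a$ is injective because $C_1$ spans $V$, so we may identify $v\in V$ with the functional $\hat a\mapsto a(v)$. Every $x\in C_n$ is a Gram matrix, that is, a vector functional on $M_n(\mathcal N)$. Conversely, a normal positive functional on $M_n(\mathcal N)$ is a countable sum of vector functionals with summable weights, and this sum converges in $C_n$ by (M2). Hence M is quantum, and the first result is proved.

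To obtain Eq.~(\ref{hamiltonian}), note that (\ref{law}) gives $W=H$ for states with orthogonal supports. Hence $G\equiv F+S$ is affine on orthogonal mixtures. In each matrix block, the sum of $G$ over an orthonormal basis is therefore independent of the basis. The function $G$ is bounded below, because $F$ is convex on a finite-dimensional compact set. The blocks have dimension at least three, so Gleason's theorem~\cite{Gleason} gives $G(|\psi\rangle\langle\psi|)=\langle\psi|\hat H_k|\psi\rangle$ in block $k$. The spectral decomposition extends this to mixed states.

We finally prove (\ref{chsh}) by applying the second step to the row $\bm w=(w_1,w_2)$. By (M1),
\begin{equation*}
\begin{pmatrix}\rho&w_j\\ w_j&\rho\end{pmatrix}
=\sum_\pm\begin{pmatrix}1\\ \pm1\end{pmatrix}\rho_{\pm|j}\begin{pmatrix}1&\pm1\end{pmatrix}\in C_2.
\end{equation*}
Relation~(\ref{join}), which used only (M1), shows that $\sigma_t\equiv\rho/(1-t)\oplus\rho/t$ belongs to $Q(\bm w)$. In particular $m(\Lambda)\leq4$. Let $J\equiv\lceil\epsilon^{-1/3}\rceil\geq2$ and $\delta\equiv5/J$. At least one of the values $\Lambda=1,2,4,\dots,2^{J-1}$ satisfies $m(2\Lambda)-m(\Lambda)<\delta$. For this $\Lambda$, choose $x$ as in (\ref{choice}).

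We use (\ref{key}) with $\theta=4^{-J}$ and $x'=b+0\oplus\sigma_t$, where $t=1/J$ or $t=1-1/J$. In both cases $U=O(J)$, and
\begin{equation}
\nu(\sigma_t-Lx)=O\Big(\frac{\ln J}{J}+J^22^{-J}+\epsilon J^2\Big)=O(\gamma),
\end{equation}
where $\gamma\equiv\epsilon^{1/3}\ln(1/\epsilon)$ and the implied constants are universal. The weight of one diagonal entry is an effect, and $-e(v)\leq\nu(v)$ for every effect $e$. The two choices of $t$ thus give $u(x_{11})\leq1+O(\gamma)$ and $u(x_{22})\leq1+O(\gamma)$. By (\ref{near}), we also have $u(x_{00})\leq1+\delta$.

For a Hermitian $3\times3$ matrix $y$, define
\begin{equation*}
\mathcal B(y)\equiv{\rm Re}\,[A_1(y_{01}+y_{02})+A_2(y_{01}-y_{02})].
\end{equation*}
It depends only on $\partial y$, and $\mathcal B(b)=\mathcal B$. If $y\in C_3$, the scalar matrices $(e(y_{ij}))$ and $(\bar e(y_{ij}))$ are positive semidefinite for every effect $e$ of M. The Cauchy--Schwarz inequality then gives $|A_i(y_{01}\pm y_{02})|^2\leq u(y_{00})u(y_\pm)$, where $y_\pm\equiv y_{11}+y_{22}\pm(y_{12}+y_{21})$. Since $u(y_+)+u(y_-)=2u(Ly)$,
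\begin{equation}
|\mathcal B(y)|\leq2\sqrt{u(y_{00})u(Ly)}\leq u(y).
\label{cs}
\end{equation}
By Eq.~(\ref{norm}) it follows that $|\mathcal B(v)|\leq\|v\|$ for all Hermitian $v$. Hence $\mathcal B\leq\mathcal B(x)+d(x)\leq2\sqrt2+O(\gamma)$, which is (\ref{chsh}).

Szilard hoped for an entropy law that would hold for measurements of every kind~\cite{Szilard}. Landauer and Bennett identified the cost of an error-free bit~\cite{Landauer,Bennett}, and Sagawa and Ueda found the form of the law that survives both measurement errors and asymmetry of the memory~\cite{SU}. We have determined how far that form extends among memories satisfying (M1)--(M3). Our argument takes the registers to be quantum, so it does not derive quantum theory from thermodynamics alone, and we have not shown that the cost~(\ref{araki}) is the only admissible one in infinite dimensions. What it establishes is that, among such memories, those on which a bit can be recorded and erased at a cost between $k_{\rm B}TI$ and $k_{\rm B}TH$, alone and in combination with the registers, are exactly the memories of algebraic quantum theory.

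\end{document}
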